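# The Price of Geodesic Completion: Nearly Tight Lower Bounds for Zeroth-Order Optimization with Structure-Preserving Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma and Huang (2026) optimize on a geodesically incomplete manifold by running zeroth-order SGD in a complete, structure-preserving metric. They state that $O(d\epsilon^{-4})$ iterations give an $\epsilon$-stationary point for the original metric when such points form a compact set, and they ask about transformations beyond conformal scaling. We show that completion has a polynomial price. On a bounded convex domain of fixed large dimension $d$, every metric covered by their theory needs $\epsilon^{-6+O(1/d)}$ iterations with the best constant learning rate, and $\epsilon^{-8+O(1/d)}$ with their learning rate. The exponents $6$ and $8$ are attained by an instance of their own construction. The same lower bounds hold for non-conformal metrics used with straight-line steps, and no smoothness-preserving completion does better than $\epsilon^{-5+O(1/d)}$. The proof rests on a bound for arbitrary randomized algorithms: within a polynomial query budget, reaching a stationary point can require $\epsilon^{-2+O(1/d)}$ crossings of a thin collar along the boundary, even though every solution lies far from the boundary.

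## 1 Introduction

We study the problem
$$\min_{p\in\mathcal M} f(p)=\mathbb E_\xi[f(p;\xi)],$$
where $\mathcal M\subset\mathbb R^d$ is a bounded open convex set. Its Euclidean metric $g$ is geodesically incomplete. Ma and Huang (2026) replace $g$ by a complete metric $g'$, choose a retraction $\mathrm{Ret}$, and iterate
$$p_{t+1}=\mathrm{Ret}_{p_t}(-\eta\phi_tv_t),\qquad \phi_t=\frac{f(\mathrm{Ret}_{p_t}(\mu v_t);\xi_t)-f(\mathrm{Ret}_{p_t}(-\mu v_t);\xi_t)}{2\mu}.\tag{1}$$
Here $v_t$ has the rotation-invariant law on the unit sphere of $(T_{p_t}\mathcal M,g')$. Success is measured in the original metric, through the hitting time
$$\tau=\min\{t:|\nabla f(p_t)|\le\epsilon\}.$$

### 1.1 Challenges in Returning to the Original Metric

Near the boundary, a gradient can be small for $g'$ and large for $g$. Corollary 2.10 of Ma and Huang asserts that this mismatch leaves the rate $O(d\epsilon^{-4})$ intact if $K=\{|\nabla f|\le\epsilon\}$ is compact. Their argument bounds the conformal factor on $K$. The running time, however, also depends on the metric along the route to $K$.

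One might hope to avoid the slow region by a better choice of $g'$. A non-conformal metric changes the trajectories, so an example built around one gradient flow cannot rule this out.

> **Q:** How fast can (1) be in the original metric, if the completion is chosen as well as possible?

### 1.2 Contributions

**Contribution 1 (Forced Boundary Crossings):** We construct objectives in fixed dimension on which every efficient algorithm must move toward and away from the boundary almost $\epsilon^{-2}$ times (Theorem 2.4). The construction does not depend on $g'$.

**Contribution 2 (Lower Bounds for Completions):** Crossings are expensive in a complete metric. This yields lower bounds for (1) under conformal and non-conformal metrics alike (Theorem 2.5).

**Contribution 3 (Matching Upper Bounds):** A conformal factor of order $\mathrm{dist}(p,\partial\mathcal M)^{-2}$ attains the bounds for regular completions (Theorem 2.6).

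The table lists the exponents of $1/\epsilon$. The lower bounds hold up to $O(1/d)$, and the two classes of completions are defined in Section 2.

| | Noise-free, best $\eta$ | Stochastic, best $\eta$ | $\eta\asymp T^{-1/2}$ for $T$ steps |
|---|---|---|---|
| Projection, no completion (upper) | 2 | 4 | |
| Every admissible completion (lower) | 3 | 5 | 6 |
| Every regular completion (lower) | **4** | **6** | **8** |
| Metric of Theorem 2.6 (upper) | **4** | **6** | **8** |

### 1.3 Applications

The lower bounds use only a small smooth piece of the boundary. They therefore apply, in large enough dimension, to balls, to the products of simplices used in mesh optimization, and to the covariance matrices $\{0\prec X\prec I\}$.

## 2 Main Results

We first fix the problem class and the completions. We then state the crossing theorem, its consequence for (1), and the matching upper bound.

Throughout, $\partial\mathcal M$ is $C^\infty$ near at least one point, and
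$$d\ge600,\qquad\delta=300/d,\qquad N=\epsilon^{-2+\delta},\qquad\sigma(p)=\mathrm{dist}(p,\partial\mathcal M).$$
The symbols $|\cdot|$ and $\nabla$ are Euclidean, while $\|\cdot\|'$ and $d'$ belong to $g'$. The domain, the completion and the starting point $p_0$ are fixed, and $\epsilon$ is sufficiently small. Constants $c,C>0$ may depend on these fixed data, but not on $\epsilon,\eta,\mu$ or $f$.

**Assumption 2.1.** Each $f(\cdot;\xi)$ is smooth near $\overline{\mathcal M}$. On $\mathcal M$ it takes values in $[0,1]$, and its gradient and Hessian have norm at most $1$. The mean satisfies $\langle\nabla f(p),n\rangle\ge2\epsilon$ for every $p\in\partial\mathcal M$ and every outward unit normal $n$ at $p$.

The last condition says that descent points into the domain. It makes $K$ compact and nonempty. We call a problem *noise-free* if $f(\cdot;\xi)=f$.

**Definition 2.2.** An *admissible completion* is a complete metric $g'\ge g$ with a smooth retraction such that, for some $\Lambda\ge1$ and all $\|v\|'\le1/\Lambda$, the point $\mathrm{Ret}_p(v)\in\mathcal M$ is defined and
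$$d'(p,\mathrm{Ret}_p(v))\le\Lambda\|v\|',\qquad|\mathrm{Ret}_p(v)-p-v|\le\Lambda\|v\|'^2.\tag{2}$$
It is *regular* if $\log\sigma$ is Lipschitz for $g'$.

The inequality $g'\ge g$ is the stationarity-preservation condition of Ma and Huang. The first part of (2) always holds for the exponential map. The second follows if their Hessian and retraction assumptions hold for the coordinate functions. Conformality is not required.

**Proposition 2.3.**

(a) For every admissible completion, $\sqrt\sigma$ is Lipschitz for $g'$.

(b) Every admissible completion with $\mathrm{Ret}_p(v)=p+v$ is regular.

(c) Every complete conformal metric $g'\ge g$ with bounded sectional curvature is admissible and regular, with either the exponential map or straight-line steps.

Part (c) covers every structure-preserving metric on $\mathcal M$ that meets the curvature assumption of Ma and Huang. The proof is in Appendix C.2.

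### 2.1 Forced Crossings of a Boundary Collar

A sequence *crosses the collar at depth $\sigma_*$* at least $n$ times if it has a subsequence of $n+1$ points lying alternately in $\{\sigma\le\sigma_*\}$ and $\{\sigma\ge2\sigma_*\}$.

**Theorem 2.4.** There are a depth $\sigma_*\in[\epsilon,N^{-1/2}]$ and a random noise-free objective satisfying Assumption 2.1 with the following properties.

(a) Every $\epsilon$-stationary point has $\sigma\ge c$.

(b) Let any randomized algorithm make at most $\epsilon^{-9}$ queries, each returning the value and all derivatives of $f$. With probability at least $0.9$, no query is $\epsilon$-stationary until the queries have crossed the collar at depth $\sigma_*$ at least $c\sigma_*^{-2}$ times.

*Proof outline.* We hide a long descent path behind a sequence of random keys. Successive keys can be read only from opposite sides of the collar. Nesting the construction fits almost $\epsilon^{-2}$ keys into a fixed dimension. Appendix C.3 has the full proof.

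### 2.2 Lower Bounds for Zeroth-Order SGD

**Theorem 2.5.** Fix an admissible completion. Put $\gamma=2$ if it is regular and $\gamma=3/2$ otherwise. Let $0<\mu\le\epsilon^2$ and $0<\eta\le1/(12\Lambda)$.

(a) Some noise-free problem satisfying Assumption 2.1 has $\tau\ge\min\{\epsilon^{-8},cN^\gamma/\eta\}$ with probability at least $0.9$.

(b) Some problem satisfying Assumption 2.1 has $\tau\ge cN^{\gamma+1}$ with probability at least $0.9$.

In particular, a run of $T$ steps with $\eta\le C/\sqrt T$ needs $T\ge cN^{2\gamma}$.

*Proof outline.* Without noise, $T$ steps cover a $g'$-distance of $O(\sqrt{\eta T})$, while the crossings require $cN^{\gamma/2}$. With noise, a learning rate above $1/N$ keeps the iterates away from the minimizer of a quadratic. See Appendix C.4.

Thus $O(d\epsilon^{-4})$ fails as a worst-case bound, even if its constant may depend on the metric and on the largest conformal factor on $K$. This includes the criterion in expectation, since $\mathbb P(\tau>T)\ge0.9$ gives $\min_{t\le T}\mathbb E|\nabla f(p_t)|^2\ge0.9\epsilon^2$. The third and fourth derivatives of our objectives grow as $\epsilon\to0$. In the bounds of Ma and Huang these are multiplied by powers of $\mu$, and Theorem 2.5 allows $\mu$ to be arbitrarily small.

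### 2.3 A Completion That Attains the Bounds

**Theorem 2.6.** Let $g'=u^{-2}g$, where $u$ is smooth and $\sigma/\lambda\le u\le\min\{1,\lambda\sigma\}$, and let $\mathrm{Ret}_p(v)=p+v$. Put $\eta_0=1/(2560\lambda^2)$. Suppose Assumption 2.1 holds, $\mu\le\epsilon^2$ and $\eta\le\eta_0\epsilon^2$. Then, with probability at least $0.9$,
$$\tau\le\frac{160\lambda^2d}{\eta\,\epsilon^4}.$$
For noise-free problems, $\eta\le\eta_0$ suffices.

The proof is in Appendix C.5. Such a $u$ always exists, by smoothing and rescaling $\sigma$. The resulting completion is admissible with $\Lambda=2\lambda^2$, and it is regular. On the unit ball, the construction of Ma and Huang applied to the barrier $-\log(1-|p|^2)$ gives the example $u=(1-|p|^2)/(1+|p|^2)$.

## 3 Conclusion

Among regular completions, the optimal exponent of constant-step zeroth-order SGD lies between $6-900/d$ and $6$. Conformal scaling already reaches the upper end, and projection without completion achieves exponent $4$ on the same problems. The loss comes from the route to a solution, which compactness of the solution set does not control.

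## References

- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- S. Bubeck and D. Mikulincer. How to trap a gradient flow. COLT, 2020.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- H. Chen, J. Li and A. M.-C. So. Spurious stationarity and hardness results for Bregman proximal-type algorithms. arXiv:2404.08073, revised 2026.
- P. Dvurechensky and M. Staudigl. Hessian barrier algorithms for non-convex conic optimization. arXiv:2111.00100, 2021.
- S. Ghadimi, G. Lan and H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Math. Program.*, 2016.
- S. Ma and H. Huang. Riemannian zeroth-order gradient estimation with structure-preserving metrics for geodesically incomplete manifolds. arXiv:2601.08039, 2026.
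- Y. Nesterov and M. Todd. On the Riemannian geometry defined by self-concordant barriers and interior-point methods. *Found. Comput. Math.*, 2002.
- W. Ou, A. Paudice and X. Wang. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959, 2026.
- S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.
- H. Zhou, C. Liu and T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.

# Appendix

## A Related Literature

**Query lower bounds.** Hidden descent paths go back to Vavasis (1993) and Bubeck and Mikulincer (2020). Our argument that keys are found one at a time follows the pattern of Carmon et al. (2020). Ou et al. (2026) establish the query exponent $2$ in every fixed dimension $d\ge6$, and they report concurrent work by Zhou et al. (2026) for $d\ge7$. Their nested rooms with hidden exits are the closest precedent for our recursion. Those results count queries and apply equally to projected gradient descent, so they cannot detect a cost of completion. Theorem 2.4 also constrains where successive queries lie. Placing alternate links of a chain at two sites is an idea from distributed optimization (Arjevani and Shamir, 2015).

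**Metrics that blow up at the boundary.** Nesterov and Todd (2002) use Riemannian distance to bound the number of short interior-point steps. In our examples the start and the solution are a bounded distance apart, and lack of information forces the long route. Chen et al. (2026) show that Bregman methods with separable kernels can stall near spurious boundary points for arbitrarily long, in one example even from a well-behaved initialization. We obtain nearly matching rates for general metrics, on a class where convergence is guaranteed. Dvurechensky and Staudigl (2021) obtain $O(\epsilon^{-2})$ iterations with barrier metrics. Their target is an approximate KKT condition, which does not require a small Euclidean gradient near the boundary.

## B Preliminaries

Let $w$ be the smooth even function equal to $1$ on $[0,1]$, to $0$ on $[2,\infty)$, and to
$$\Big(1+\exp\big(\tfrac1{2-t}-\tfrac1{t-1}\big)\Big)^{-1}$$
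for $1<t<2$. Then $|w'|\ge w(1-w)$. In any dimension, the cutoff $W(z)=\prod_iw(z_i)$ therefore satisfies
$$|\nabla W|_1\ge W\sum_i(1-w(z_i))\ge W(1-W).\tag{3}$$
Moreover, $\partial_iW$ vanishes for $|z_i|\le1$, and $z_i\partial_iW\le0$. Define a smooth step by $\Theta(s)=w(2-s)$ for $s\le1$ and $\Theta(s)=1$ for $s\ge1$.

For a large real parameter $R$, set
$$k=\lfloor d/12\rfloor-9,\qquad m=d-k-1\ge11k+107,\qquad b=\lfloor R^2/12\rfloor,\qquad\rho=\frac1{2R}.$$
For $0\le\ell\le k$, write points of $\mathbb R^{m+1+\ell}$ as $z=(x,y,t_1,\dots,t_\ell)$ with $x\in\mathbb R^m$. Keys will be stored in $x$, the coordinate $y$ will be normal to the boundary, and the $t_i$ are called *clocks*. Constants never depend on $R$.

**Definition B.1.** A *hill of level $\ell$* is a smooth function $Q$ on $[-2,2]^{m+1+\ell}$ with a *summit* $e$, $|e|_\infty\le1/2$, such that:

- **(H1)** $0\le Q\le B_\ell$, $|\nabla Q|\le B_\ell R^4$ and $\|\nabla^2Q\|\le B_\ell R^8$.
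- **(H2)** $z_i\partial_iQ\le0$ if $|z_i|\ge1$. Also $(z_i-e_i)\partial_iQ\le0$ if $|z-e|_\infty\le2\rho$ and $|z_i-e_i|\ge\rho$.
- **(H3)** $|\nabla Q|_1\ge c_\ell R^{-\ell-3}$ outside the *core* $\{|z-e|_\infty<\rho\}$.
- **(H4)** $e_y\ge-\frac12R^{-\ell}$, and $\partial_yQ\ge0$ wherever $y\le-\frac12R^{-\ell}$.

The constants $B_\ell\ge9d$ and $c_\ell\in(0,1]$ depend only on $d$ and $\ell$.

The paraboloid $P(z)=9d-|z|^2$ is a hill of every level, with summit $0$. Its translates $P(z-e)$ with $e=(0,\pm\frac12)$ are hills of level $0$.

## C Main Results

### C.1 Supporting Lemmas

We join $b$ hills into one, using one new clock. Let $(Q_j,e_j)$, $1\le j<b$, be hills of level $\ell$, and let $(Q_b,e_b)=(P,0)$. Given *keys* $X_1,\dots,X_b\in[-R/4,R/4]^m$, define anchors
$$a_j=(X_j,0,0)\quad(j<b),\qquad a_b=(X_b,R/4,0),$$
whose clock coordinates all vanish. Put $o_j=a_j+e_j$ and
$$A_j=W(z-a_j),\qquad E_j=W\big((z-o_j)/\rho\big),\qquad\bar Q_j=Q_j(z-a_j).$$
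For $j=0$, put $o_0=0$, $A_0=1$, $E_0=W(z/\rho)$ and $\bar Q_0=P(z/R)$.

Let $\nu=B_\ell\max\Theta'$ and $s_0=R^2/2$. Choose a smooth concave function $H(s)$ that equals $1+4\nu s$ for $s\le s_0$ and is constant for $s\ge s_0+1$. Define $\Phi(z,s)$ as follows, where $\theta=\Theta(s-n)$ on each interval $[n,n+1]$.

| Phase | Range of $s$ | $\Phi(z,s)$ |
|---|---|---|
| Start | $s\le0$ | $H+\bar Q_0$ |
| Close, $0\le j<b$ | $[3j,3j+1]$ | $(1-\theta)A_j(H+\bar Q_j)+\theta HE_j$ |
| Move, $1\le j\le b$ | $[3j-2,3j-1]$ | $H\,W\big((z-\bar z)/r\big)$ |
| Grow, $1\le j\le b$ | $[3j-1,3j]$ | $A_j(H+\theta\bar Q_j)$ |
| End | $s\ge3b$ | $A_b(H+\bar Q_b)$ |

In a move, $\bar z=(1-\theta)o_{j-1}+\theta a_j$ and $r=(1-\theta)\rho+\theta$. Thus a rising ridge narrows onto one summit, travels to the next anchor, and grows the next hill there. Adjacent formulas agree to all orders at their common endpoint, so $\Phi$ is smooth. Set
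$$F=\Phi-\nu s,\qquad Q^+(z,t)=C_\ell+R^{-2}F(Rz,R^2t),\qquad e^+=(a_b/R,\tfrac12).$$

**Lemma C.1.** For a suitable constant $C_\ell$ and all large $R$, $(Q^+,e^+)$ is a hill of level $\ell+1$.

*Proof.* We use the variables of $F$, so $|z|_\infty\le2R$ and $|s|\le2R^2$. The new core is $\{|z-a_b|_\infty<\frac12,\ |s-s_0|<R/2\}$. The derivatives of $Q^+$ of orders one and two are
$$R^{-1}\nabla_zF,\quad\partial_sF,\quad\nabla_z^2F,\quad R\,\nabla_z\partial_sF,\quad R^2\partial_s^2F.$$

**(H1).** We have $|F|\le CR^2$, which fixes $C_\ell$. A term containing $H$ has size $O(R^2)$. Each $z$-derivative of it costs a factor $O(R)$. Each $s$-derivative costs $O(R^2)$, because the radii are at least $\rho$ and the centers move at speed $O(R)$.

A term containing $\bar Q_j$ is $\bar Q_j$ times a cutoff with bounded derivatives. Its pure $s$-derivatives are $O(1)$. With one $z$-derivative it is $O(R^4)$, and with two it is $O(R^8)$. Substituting in the list above gives (H1).

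**(H2).** If $|z_i|\ge R$, only $\bar Q_0$ contributes to $\partial_iF$, and it has the required sign. Next, $\partial_sF=3\nu$ for $s\le-R^2$ and $\partial_sF=-\nu$ for $s\ge R^2$. On the doubled core, $F=H(s)-\nu s+P(z-a_b)$, which gives the second condition.

**(H4).** Every cutoff is centered at a $y$-coordinate of at least $-\frac12R^{-\ell}$. Below that level, all cutoffs and all $\bar Q_j$ are nonnegative and nondecreasing in $y$. Since $H\ge1$ for $s\ge0$, we get $\partial_yF\ge0$ there. Also $e^+_y=1/4$.

**(H3).** There is nothing to prove if $|\partial_sF|\ge\nu/2$. So assume
$$\nu/2\le\partial_s\Phi\le3\nu/2.\tag{4}$$
This excludes the start phase. We show that $|\nabla_z\Phi|_1\ge cR^{-\ell-3}$ outside the new core. By (H2), the derivatives of $A_j$, $E_j$ and $\bar Q_j$ never have opposite signs in any coordinate on the support of $A_j$. Their contributions to $|\nabla_z\Phi|_1$ therefore add. We drop the index $j$.

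*Grow.* Here $\partial_s\Phi=A(4\nu+\theta'\bar Q)\in[4\nu A,5\nu A]$. By (4), $A\in[\frac1{10},\frac38]$, and (3) gives $|\nabla_z\Phi|_1\ge c$.

*Move.* Here
$$\partial_s\Phi=4\nu W-\big\langle\nabla_z\Phi,\ \bar z'+r'(z-\bar z)/r\big\rangle,$$
and the last vector is $O(R)$ on the support. Either $|\nabla_z\Phi|_1\ge c/R$, or (4) forces $W\in[\frac1{16},\frac7{16}]$. In the second case (3) gives $|\nabla_z\Phi|_1\ge c$.

*Close.* Here
$$\partial_s\Phi=4\nu\big[(1-\theta)A+\theta E\big]-\theta'\big[H(A-E)+A\bar Q\big].$$
Since $A=1$ on the support of $E$, the second bracket is nonnegative. By (4), the first bracket is at least $1/8$. Wherever $A=1$, we also have $\partial_s\Phi\ge3\nu-CH(1-E)$, so (4) gives $H(1-E)\ge c$. In particular, $|z-o_j|_\infty\ge\rho$.

If $(1-\theta)A\ge1/16$, then $|\nabla_z\Phi|_1\ge|\nabla\bar Q|_1/16$. This suffices by (H3) for $j\ge1$, and by $|\nabla\bar Q_0|_1\ge2\rho/R^2=R^{-3}$ for $j=0$. Otherwise $\theta E\ge1/16$. Then $A=1$, and $|\nabla_z\Phi|_1\ge\theta HE(1-E)\ge c$.

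*End.* Here $\partial_s\Phi=AH'$, so $A\ge1/8$. If $|z-a_b|_\infty\ge1/2$, then $|\nabla_z\Phi|_1\ge A|\nabla\bar Q_b|_1\ge1/8$. Otherwise $A=1$, and (4) forces $s\in[s_0,s_0+1]$. Such a point lies in the new core. ∎

We now build a random hill $Q$ of level $k$. At level $1$, use the paraboloids with summits $e_j=(0,(-1)^j/2)$ for $j<b$. At each higher level, use $b-1$ independent copies of the previous level. All keys are independent and uniform. We call each use of Lemma C.1 a *node*.

**Lemma C.2.** Let a randomized algorithm make $n$ queries to $Q$ and its derivatives. Except with probability $CnR^{2k-m}$, its queries alternate at least $(b-1)^{k-1}(b-2)$ times between
$$\{y\le-R^{-k}/4\}\quad\text{and}\quad\{y\ge R^{-k}/4\}$$
before any query enters the core.

*Proof.* Order the keys recursively: $X_1$, the keys of $Q_1$, $X_2$, the keys of $Q_2$, and so on, ending with $X_b$. There are $J\le CR^{2k}$ keys. Suppose key number $i$ is $X_j$ in some node. Define two closed sets, expressed in the coordinates of $Q$.

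- The *departure set* $D_i$ is the union of the supports of $E_{j-1}$ and of move $j$ restricted to $\theta\le\rho$.
- The *arrival set* $S_i$ is the union of the supports of $A_j$ and of move $j$ restricted to $\theta\ge\rho$.

These cutoffs depend only on keys $1,\dots,i$, and $E_{j-1}$ does not depend on key $i$. Form $Q^{(i)}$ by replacing with zero every cutoff that depends on a key later than $i$. Then $Q^{(i)}$ is determined by the first $i$ keys, and
$$Q=Q^{(i)}\quad\text{near every point outside }\bigcup_{i'>i}(S_{i'}\cup D_{i'}).\tag{5}$$

*Step 1: both sets are hard to guess.* Let $q=2(16/R)^m$ and fix a point $z$. We claim that
$$\mathbb P(z\in S_i\mid\text{all keys but key }i)\le q,\qquad\mathbb P(z\in D_i\mid\text{all keys but key }i-1)\le q,\tag{6}$$
the second for $i\ge2$. Anchors do not shift clocks, so the relevant value of $\theta$ is determined by $z$ alone.

If $\theta\ge\rho$, then $r\le2\theta$. Membership in either part of $S_i$ thus confines $X_j$ to a cube of side $8$. Keys range over a cube of side $R/2$, so the first bound follows.

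On $D_i$, each cutoff has support of half-width at most $4\rho=2/R$ in the node's $F$-variables. Key $i-1$ translates $o_{j-1}$ relative to the query by a multiple of that key. The multiplier is:

- $1/R$ if key $i-1$ is the last key of the preceding child;
- $1$ if that child has level $0$, so that key $i-1$ is $X_{j-1}$;
- $R$ if $j=1$, so that key $i-1$ positions the node inside its parent.

The center of the cutoff moves at least half as much as $o_{j-1}$. So key $i-1$ is again confined to a cube of side $8$, which proves (6).

*Step 2: gates.* Suppose key $i$ is $X_j$, with $j\ge2$, in a node of level $1$. In that node's $F$-variables, every point of $D_i$ satisfies
$$|y-(-1)^{j-1}/2|\le4\rho+\rho(R/4+1/2)\le1/4.$$
Anchors that carry nodes do not shift $y$. Hence, in the coordinates of $Q$,
$$D_i\subset\{(-1)^{j-1}y\ge R^{-k}/4\}.$$
Call this half-space the *gate* of key $i$. The gate of every other key is the whole cube.

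*Step 3: simulation.* Fix the algorithm's random seed, and keep a counter $i$ that starts at $0$. On each query, increase $i$ by one if $i<J$ and the query lies in the gate of key $i+1$. Then answer using $Q^{(i)}$, returning zero for any undefined derivative.

Call a query made at counter value $i$ *lucky* if it lies in some $S_{i'}$ with $i'>i$ or in some $D_{i'}$ with $i'>i+1$. The event that the counter equals $i$, and the query made on that event, depend only on the first $i$ keys. By (6), a lucky query occurs with probability at most $2nJq$.

Suppose no query is lucky. A query in $D_{i+1}$ increases the counter, so (5) shows that every simulated answer is correct. The simulated and true runs then coincide. The core lies in $S_J$, so it can be queried only after the counter reaches $J$. By then all gates have been visited in order. Each of the $(b-1)^{k-1}$ nodes of level $1$ has $b-1$ alternating gates, which gives the count. ∎

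The last lemma rules out large learning rates.

**Lemma C.3.** Fix an admissible completion. There is a stochastic problem satisfying Assumption 2.1 on which $\mathbb P(\tau\le\epsilon^{-8})\le0.1$ whenever $1/N\le\eta\le1/(12\Lambda)$ and $\mu\le\epsilon^2$.

*Proof.* Place the origin at a point of $\mathcal M$ other than $p_0$. Let
$$f(p;\xi)=\tfrac12+c_1\big(|p|^2+\langle\xi,p\rangle\big),$$
with $\xi$ uniform in the unit ball. For a small constant $c_1$, Assumption 2.1 holds, and every $\epsilon$-stationary point has $|p|\le C\epsilon$. Let $\|\cdot\|$ be the constant norm given by $g'$ at the origin.

Steps have $g'$-norm $O(c_1\eta)$. We may therefore choose a small ball $U$ about the origin, and then $c_1$, with two properties. First, a step from outside $U$ ends outside $U/2$. Second, for $p\in U$, the map $\mathrm{Ret}_p$ is $2$-bi-Lipschitz on a ball that contains every possible step and a vector $\bar v$ with $\mathrm{Ret}_p(\bar v)=0$. Write $p^+$ for the next iterate.

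*Case 1: $\eta\le\sqrt\epsilon$.* For a large constant $\Gamma$, put
$$\beta=d/12-1,\qquad l=\max\{\epsilon,\Gamma\eta\},\qquad r^2=\|p\|^2+l^2,\qquad V(p)=r^{-2\beta}.$$
For $p\in U$, the step is $\Delta=p^+-p=-\eta\phi v+O(\eta^2)$, and $\phi=c_1\langle\xi,v\rangle+O(\|p\|+\mu)$. In coordinates orthonormal for $\|\cdot\|$, this gives
$$\|\Delta\|\le C\eta,\qquad\mathbb E\Delta=O(\eta r),\qquad\mathbb E\Delta\Delta^\top=\eta^2(\Sigma+O(r)).$$
By the fourth moments of the sphere, $\Sigma=(\operatorname{tr}(\Xi)I+2\Xi)/(d(d+2))$ for a fixed $\Xi\succ0$. Hence $\|\Sigma\|_{\rm op}\le3\operatorname{tr}\Sigma/(d+2)$. Since
$$\nabla^2V=2\beta r^{-2\beta-2}\big(-I+2(\beta+1)pp^\top/r^2\big),$$
we obtain $\operatorname{tr}(\Sigma\nabla^2V)\le-cr^{-2\beta-2}$. Taylor's formula now yields
$$\mathbb EV(p^+)-V(p)\le r^{-2\beta}\Big(C\eta-c\frac{\eta^2}{r^2}+C\frac{\eta^3}{r^3}\Big).$$
For large $\Gamma$, the last term is absorbed by the negative one. The right side can then be positive only if $r^2\ge c\eta$, so it is at most $C\eta^{-\beta}$. The same bound holds outside $U$, where $V(p^+)\le C$.

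At time $\tau$ we have $V\ge cl^{-2\beta}$. Optional stopping gives
$$\mathbb P(\tau\le T)\le CT(l^2/\eta)^\beta\le CT\epsilon^{\delta\beta}\le CT\epsilon^{24}.$$

*Case 2: $\eta>\sqrt\epsilon$.* Put $V(p)=\|p\|^{-20}$. For $p\in U$, let $\psi$ be the $g'$-angle between $v$ and $\bar v$. We have $\|p^+\|\ge\frac12\|\eta\phi v+\bar v\|'$ and $\|\bar v\|'\ge\|p\|/2$.

Given $v$, the scalar $\phi$ is a constant plus $c_1\langle\xi,v+O(\mu)\rangle$, so it has a bounded density. Integrating over $\phi$ gives
$$\mathbb E[V(p^+)\mid v]\le C\eta^{-1}(\|p\|\sin\psi)^{-19}.$$
Since $d>20$, the expectation of $\sin^{-19}\psi$ is finite. Thus $\mathbb EV(p^+)\le C\eta^{-1}\|p\|^{-19}\le V(p)+C\eta^{-20}$. The final bound also holds outside $U$. Optional stopping gives $\mathbb P(\tau\le T)\le CT(\epsilon/\eta)^{20}\le CT\epsilon^{10}$.

In both cases, take $T=\lfloor\epsilon^{-8}\rfloor$. ∎

### C.2 Proof of Proposition 2.3

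The function $\sigma$ is the infimum of the affine functions $y$ that have unit gradient and are positive on $\mathcal M$. An infimum of uniformly Lipschitz functions is Lipschitz. So for (a) and (b) it suffices to treat one such $y$. Let $\|v\|'=1$.

**(a)** We follow the proof of Glaeser's inequality. By (2),
$$0<y(p)-t|dy(v)|+\Lambda t^2\qquad(0\le t\le1/\Lambda).$$
If $y(p)\le1/\Lambda$, the choice $t=\sqrt{y(p)/\Lambda}$ gives $|dy(v)|\le2\sqrt{\Lambda y(p)}$. Otherwise the same bound follows from $|dy(v)|\le1$. So $\sqrt y$ is $\sqrt\Lambda$-Lipschitz.

**(b)** Both points $p\pm v/\Lambda$ lie in $\mathcal M$, so $|dy(v)|\le\Lambda y(p)$.

**(c)** This is an estimate of Ahlfors–Yau type, which we prove directly. Write $g'=u^{-2}g$ with $u\le1$, and let $\kappa$ bound the absolute sectional curvature. For Euclidean orthonormal vectors, $K_{ij}=u(u_{ii}+u_{jj})-|\nabla u|^2$. Considering $K_{12}+K_{13}-K_{23}$ gives
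$$2u\,\nabla^2u(e,e)\ge|\nabla u|^2-3\kappa\qquad(|e|=1).$$

Suppose $|\nabla u|^2>3\kappa$ at some point, and follow the maximal forward integral curve of $\nabla u/|\nabla u|$. Along it, both $|\nabla u|$ and $u$ increase. Since $u\le1$, the curve has finite Euclidean length, and hence finite $g'$-length. By completeness it converges to a point of $\mathcal M$ where $\nabla u\ne0$. This contradicts maximality.

So $u$ is $\sqrt{3\kappa}$-Lipschitz. Completeness forces it to vanish on $\partial\mathcal M$, whence $u\le\sqrt{3\kappa}\,\sigma$. This proves regularity.

The Christoffel symbols are $O(|\nabla u|/u)$. A geodesic with initial velocity $v$ therefore has Euclidean acceleration $O(\|v\|'^2)$, which gives (2) for the exponential map. Finally, if $\|v\|'\le1/(2\sqrt{3\kappa})$, the segment from $p$ to $p+v$ lies in $\mathcal M$ and has $u\ge u(p)/2$. This gives (2) for straight lines. ∎

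### C.3 Proof of Theorem 2.4

*The objective.* Take boundary normal coordinates $\Psi$ centered at a smooth boundary point, with isometric differential there. Their $y$-coordinate is $\sigma$, and the other coordinates are constant along normals. For a small constant $r_0$, put
$$z(p)=\Psi(p)/r_0-\tfrac34R^{-k}\mathbf e_y,$$
where $\mathbf e_y$ is the unit vector in the $y$-direction. In the cube $|z|_\infty\le2$ we then have
$$\sigma=r_0\big(y+\tfrac34R^{-k}\big).\tag{7}$$
Let $p_c$ be the point with $z=0$, and let $G(p)=|p-p_c|^2$. In these coordinates, $\partial_iG=2r_0^2z_i+O(r_0^3)$. Fix $r_0$ so that, whenever $|z_i|\ge1$, this derivative has the sign of $z_i$ and size at least $r_0^2$.

With the random hill $Q$ of Lemma C.2, define
$$\tilde Q=R^{-8}\big(Q+R^{-2k}\Theta(2R^ky+2)\big),\qquad f_0=(1-W)G-W\tilde Q,$$
where $W=W(z(p))$, and set $f_0=G$ outside the cube. By (H1), $f_0$ and its first two derivatives are bounded by a constant.

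The term added to $Q$ is nondecreasing in $y$ and varies only where $y\le-\frac12R^{-k}$. By (H4), it cancels no part of $\nabla Q$. So $\tilde Q$ keeps the first sign condition of (H2), and $|\nabla\tilde Q|_1\ge cR^{-k-11}$ outside the core.

*Stationary points.* In the cube,
$$\partial_if_0=(1-W)\partial_iG-W\partial_i\tilde Q-(G+\tilde Q)\partial_iW.$$
If $|z_i|\ge1$, all three terms have the sign of $z_i$ or vanish. Such a coordinate exists whenever $W<1$, and $\partial_iW=0$ in all other coordinates. Hence both $r_0^2(1-W)$ and $(G+\tilde Q)|\nabla W|_1$ are at most $|\nabla f_0|_1$. The displayed identity then gives $W|\nabla\tilde Q|_1\le C|\nabla f_0|_1$.

It follows that $|\nabla f_0|\ge cR^{-k-11}$ in the cube outside the core. Outside the cube, $|\nabla f_0|=|\nabla G|\ge c$.

*The boundary condition.* Convexity gives $\langle p-p_c,n\rangle\ge\sigma(p_c)=\frac34r_0R^{-k}$ for every outward unit normal $n$ at a boundary point $p$. At boundary points in the cube, $\partial_yW=0$ and $\partial_y\tilde Q\ge cR^{-k-8}$. Therefore, on the whole boundary,
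$$\partial_nf_0=2(1-W)\langle p-p_c,n\rangle+r_0^{-1}W\partial_y\tilde Q\ge cR^{-k-8}.$$

*Parameters.* Put $f=\frac12+c_1f_0$ and define $R$ by $\epsilon=c_2R^{-k-11}$. For small constants $c_1$ and then $c_2$, Assumption 2.1 holds and all $\epsilon$-stationary points lie in the core. The summit has $y=1/4$, so (7) proves part (a).

Set $\sigma_*=r_0R^{-k}/2\asymp\epsilon^{1-11/(k+11)}$. Since $11/(k+11)<132/d<\delta/2$, we have $\epsilon\le\sigma_*\le N^{-1/2}$. By (7), the two half-spaces in Lemma C.2 are the two sides of the collar.

A query to $f$ in the cube can be answered by one query to $Q$. A query outside it needs none. The exceptional probability in Lemma C.2 is at most
$$C\epsilon^{-9}R^{2k-m}\le CR^{11k+99-m}\le CR^{-8}.$$
Outside this event, the number of crossings is at least $cR^{2k}\ge c\sigma_*^{-2}$. ∎

### C.4 Proof of Theorem 2.5

**(a)** Let $T=\lfloor\min\{\epsilon^{-8},c_3N^\gamma/\eta\}\rfloor$, where $c_3\le1$ is chosen below. Then $\eta T\mu^2\le1$.

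Consider any noise-free objective satisfying Assumption 2.1. By (2), $|\mathrm{Ret}_p(v)-p|\le2\|v\|'$, and so
$$|f(\mathrm{Ret}_p(v))-f(p)-df_p(v)|\le3\Lambda\|v\|'^2.$$
It follows that $|\phi_t-df(v_t)|\le3\Lambda\mu$. In particular $|\phi_t|\le2$, and every step is defined. Moreover,
$$f(p_{t+1})-f(p_t)\le-\eta\phi_t^2+3\Lambda\eta\mu|\phi_t|+3\Lambda\eta^2\phi_t^2\le-\tfrac12\eta\phi_t^2+9\Lambda^2\eta\mu^2.$$
Summing gives $\sum_{t<T}\eta\phi_t^2\le20\Lambda^2$. By Cauchy–Schwarz, every run satisfies
$$\sum_{t<T}d'(p_t,p_{t+1})\le\Lambda\sum_{t<T}\eta|\phi_t|\le5\Lambda^2\sqrt{c_3N^\gamma}.\tag{8}$$

Now draw $f$ from Theorem 2.4. Count each iterate and its two probes as queries, for a total of $3T+1\le\epsilon^{-9}$. The two sides of the collar are at $g'$-distance at least $c$ for a regular completion. In general they are at distance at least $c\sqrt{\sigma_*}$, by Proposition 2.3(a).

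Each probe is within $\Lambda\epsilon^2$ of its iterate, which is negligible against both distances. So $c\sigma_*^{-2}$ crossings force the left side of (8) to be at least $c\sigma_*^{-\gamma}\ge cN^{\gamma/2}$. For small $c_3$, this is impossible. Hence $\mathbb P(\tau>T)\ge0.9$ for the random objective, and by averaging for some fixed objective.

**(b)** If $\eta\le1/N$, apply (a). Otherwise apply Lemma C.3.

Finally, if $\eta\le C/\sqrt T$, part (a) requires $T\ge\min\{\epsilon^{-8},cN^\gamma\sqrt T\}$. This gives $T\ge cN^{2\gamma}$. ∎

### C.5 Proof of Theorem 2.6

*Descent.* Write $v_t=u\omega$, with $\omega$ uniform on the Euclidean unit sphere. The step is
$$\Delta=-\eta u^2\big(\langle\nabla f(p;\xi),\omega\rangle+\zeta\big)\omega,\qquad|\zeta|\le\mu.$$
Thus $|\Delta|\le2\eta u^2\le\sigma/2$, and the iterates remain in $\mathcal M$. Put $\alpha=\eta u^2/d$. Before time $\tau$ we have $|\nabla f|>\epsilon$, so under either condition on $\eta$,
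$$|\mathbb E\Delta+\alpha\nabla f|\le\alpha d\mu\le\frac{\alpha\epsilon}4,\qquad\mathbb E|\Delta|^2\le2\alpha\eta u^2\big(\mathbb E|\nabla f(p;\xi)|^2+d\mu^2\big)\le4\eta_0u^2\alpha|\nabla f|^2.\tag{9}$$
Smoothness gives $\mathbb Ef(p+\Delta)\le f(p)-\frac12\alpha|\nabla f|^2$. Therefore
$$\mathbb E\sum_{t<\tau}\alpha_t|\nabla f(p_t)|^2\le2.\tag{10}$$

*Distance from the boundary.* Let $\pi$ be the Euclidean projection onto the convex set $\mathcal M_\epsilon=\{\sigma\ge\epsilon\}$. Its normal cone at a boundary point $q$ is generated by outward unit normals $n$ of $\mathcal M$ at the points $q+\epsilon n\in\partial\mathcal M$. Each generator satisfies $\langle\nabla f(q),n\rangle\ge\epsilon$, by Assumption 2.1. The triangle inequality then gives
$$\langle\nabla f(q),n\rangle\ge\epsilon|n|\quad\text{for every }n\text{ in this cone}.\tag{11}$$

Let $Z(p)=|p-\pi p|^2$, and let $\tau'$ be the first time that $Z\ge\epsilon^2/4$. Before $\tau\wedge\tau'$, (11) yields $\langle\nabla f(p),p-\pi p\rangle\ge\frac\epsilon2|p-\pi p|$. By (9), $\langle\mathbb E\Delta,p-\pi p\rangle\le0$.

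If $\sigma(p)\ge2\epsilon$, then $Z(p+\Delta)=0$. Otherwise $u\le2\lambda\epsilon$, and we use $Z(p+\Delta)\le|p+\Delta-\pi p|^2$. In both cases,
$$\mathbb EZ(p+\Delta)\le Z(p)+16\eta_0\lambda^2\epsilon^2\alpha|\nabla f|^2.$$
Since $Z(p_0)=0$, optional stopping and (10) give
$$\mathbb P(\tau'\le\tau,\ \tau'<\infty)\le128\eta_0\lambda^2=1/20.$$

*Hitting time.* Before $\tau\wedge\tau'$ we have $\sigma\ge\epsilon/2$, so $\alpha|\nabla f|^2\ge\eta\epsilon^4/(4\lambda^2d)$. By (10), $\mathbb E[\tau\wedge\tau']\le8\lambda^2d/(\eta\epsilon^4)$. Markov's inequality completes the proof. ∎

**Remark (the projection baseline).** The first row of the table follows from the standard mini-batch argument (Ghadimi et al., 2016). Estimate $\nabla f(p_t)$ by coordinate differences, with error $r_t$ satisfying $\mathbb E|r_t|^2\le\epsilon^2/200$. This takes $O(d\epsilon^{-2})$ evaluations, or $O(d)$ without noise. The step $\Delta=\pi\big(p_t-\frac12(\nabla f(p_t)+r_t)\big)-p_t$ decreases $f$ by at least $|\Delta|^2-\frac12|r_t|^2$.

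If $|\Delta|$ and $|r_t|$ are both at most $\epsilon/8$, then (11) shows that the projection is inactive, so $|\nabla f(p_t)|\le\epsilon$. Each step before $\tau$ therefore decreases $f$ by at least $\epsilon^2/64-\frac32|r_t|^2$. Hence $\mathbb E\tau=O(\epsilon^{-2})$.

## D Limitations and Future Work

The constants $300$ and $600$ are not optimized, and the exponents in small dimension remain open. For admissible completions that are not regular, the best stochastic exponent lies between $5-O(1/d)$ and $6$, and we do not determine it. Theorem 2.5(b) concerns a constant learning rate and a metric fixed before $\epsilon$, as in Ma and Huang. It does not cover metrics or learning rates that adapt to both the accuracy and the position. Finally, Theorem 2.6 controls the best iterate, and we do not claim the same rate for the expected gradient at a fixed time.
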